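# The generalization rate of $N^2$ independent pairs for distance metric learning

Claude

*Autonomous unpublished manuscript*

### A distribution-free analysis up to a small reweighting of the examples

**Abstract**

Distance metric learning (DML) fits a distance to all pairs of $N$ training examples. The pairs are dependent, and existing distribution-free analyses stop at the rate $1/N$ unless the objective is curved and the optimal risk almost vanishes. We prove that, for every distribution and every bounded loss, the pairs generalize like $N^2$ independent pairs, up to a reweighting of single examples. For a class of complexity $K$, a uniform Bernstein inequality holds with remainder $\mathcal O(K/N^2)$ when each hypothesis is evaluated on a suitable distribution within squared Hellinger distance $\mathcal O(K/N)$ of the true one. In particular, a metric that fits the training pairs has pairwise error $\mathcal O(K/N^2)$ outside an exceptional set of examples of mass $\mathcal O(K/N)$. Both orders are optimal up to a logarithm. For Gaussian instances, it follows that every VC class of translation-invariant similarities is learned at the square of the usual realizable rate, up to logarithms. For arbitrary separable distributions in $\mathbb R^d$, clustering a large number $m$ of new instances to accuracy $\varepsilon$ takes $\tilde\Theta(d\sqrt{m/\varepsilon})$ training examples, against $\Omega(d^2m/\varepsilon)$ when only disjoint pairs are used. The analysis extends to ranking and to higher-order constraints.

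**Keywords** Distance metric learning · Generalization analysis · U-processes · Fast rates

## 1 Introduction

Nearest neighbor classification, clustering and retrieval all depend on the distance they are given. Distance metric learning (DML) obtains that distance from side information about which instances are similar.

Let examples $\mathbf z=(\mathbf x,y)$, with $\mathbf x\in\mathbb R^d$, follow a distribution $P$. A positive semi-definite (PSD) matrix $M$ defines

$$\mathrm{Dis}_M^2(\mathbf x,\mathbf x')=(\mathbf x-\mathbf x')^\top M(\mathbf x-\mathbf x').\tag{1}$$

The side information is a symmetric function $q(\mathbf z,\mathbf z')\in\{-1,1\}$, typically equal to $1$ exactly when $y=y'$. For a threshold $\gamma>0$, a pair has loss $\ell_M(\mathbf z,\mathbf z')=\ell\big(q(\mathbf z,\mathbf z')(\gamma-\mathrm{Dis}_M^2(\mathbf x,\mathbf x'))\big)$. Given $N$ i.i.d. examples and a regularizer $\Omega$, the learned metric $\hat M$ minimizes

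$$\hat F(M)=\epsilon_N(M)+\Omega(M),\qquad \epsilon_N(M)=\frac1{N(N-1)}\sum_{i\ne j}\ell_M(\mathbf z_i,\mathbf z_j).\tag{2}$$

The target $M^*$ minimizes

$$F(M)=\epsilon(M)+\Omega(M),\qquad \epsilon(M)=\mathbb E\,\ell_M(\mathbf z,\mathbf z').\tag{3}$$

Ye, Zhan and Jiang (2019) proved that $F(\hat M)-F(M^*)=\tilde{\mathcal O}(\epsilon(M^*)/N+1/N^2)$ for a smooth loss, a strongly convex objective and large $N$. This matches the bound for i.i.d. examples (Zhang et al. 2017), and the proof reduces Eq. 2 to $\lfloor N/2\rfloor$ disjoint pairs. Their rate $1/N^2$ therefore comes from an easy task and owes nothing to the number of pairs. They close by suggesting that a pairwise objective extracts more from the sample than a pointwise one. This raises a basic question: **what are the $N^2$ dependent pairs worth?**

They cannot always be worth $N^2$ samples, because a group of examples of mass $1/N$ may be missing from the sample altogether. We show that fluctuations of this kind, which concern single examples, are the *only* cost of dependence. Once $P$ may be replaced by a nearby distribution of examples, the pairs obey the uniform Bernstein inequality of $N^2$ independent observations (Theorem 1). No convexity, smoothness, noise condition or threshold on $N$ is needed. We then derive rates for ordinary performance measures, in which no reweighting appears (Theorems 2–4).

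We review related work next and then state the main theorem. Applications to metric learning and ranking follow. After the proofs, synthetic examples establish sharpness, and we end with a discussion.

## 2 Related work

Metrics have been learned from pairs (Xing et al. 2003; Davis et al. 2007) and from triplets (Weinberger and Saul 2009). Some analyses assume independent pairs (Verma and Branson 2015; Alishahi et al. 2023). Others handle all pairs through stability (Jin et al. 2009) or through disjoint blocks (Cao et al. 2016; Ye et al. 2019).

Faster rates have two known sources. The first is Hoeffding's decomposition, from which Clémençon et al. (2008) obtained rates up to $1/N$. Papa et al. (2016) reach $\log N/N$ for every distribution when pair labels are conditionally independent, and Thérézien et al. (2026) reach that order in pairwise quantile regression. The second source is an easy task. Li and Liu (2021) extend the rate $1/N^2$ to gradient-dominated objectives, provided the expected squared gradient at the optimum is $\mathcal O(1/N)$. Coregliano and Malliaris (2024) characterize which classes of relations are learnable. We know of no earlier distribution-free uniform bound at the scale of $N^2$ independent pairs.

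For one degenerate U-statistic, the sharp form of Bernstein's inequality is due to Giné, Latała and Zinn (2000). Uniform bounds were given by Arcones and Giné (1993), Major (2006) and Adamczak (2006). For pointwise losses, Duchi and Namkoong (2019) relate variance terms to divergence balls with radius of order $1/N$.

Our proof uses a known principle: conditioning on some coordinates makes the others almost independent (Raghavendra and Tan 2012). Berta et al. (2024) use it to prove finite de Finetti theorems. The closest use is by Kozma and Samotij (2023), who describe lower tails through product measures. They treat one non-negative hypergraph count with controlled degrees, and allow an error proportional to its mean. Here the kernel may have either sign, no degree condition is imposed, the remainder has order $K/N^2$, and the bound is uniform over a class.

## 3 Distance metric learning analysis

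This section fixes notation, states the main theorem and discusses three corollaries.

### 3.1 Preliminaries

Examples take values in a standard Borel space $\mathcal Z$. Throughout, $N\ge3$, $0<\delta<1$, and $C,c$ denote positive absolute constants. A *kernel* is a symmetric measurable function on $\mathcal Z^2$. For a kernel $g$ and a distribution $Q$ on $\mathcal Z$, write

$$U_Ng=\frac1{N(N-1)}\sum_{i\ne j}g(\mathbf z_i,\mathbf z_j),\qquad Q^2g=\iint g\,dQ\,dQ .$$

The Hellinger distance $H$ is the metric given by $H^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2$. It satisfies $H^2(Q,P)\le\mathrm{KL}(Q\|P)$.

A *family* consists of a countable index set $\mathcal M$ and, for each $M\in\mathcal M$, a test kernel $g_M$ with $|g_M|\le1$ and a training kernel $f_M$. Usually $f_M=g_M$, and letting them differ covers surrogate losses. Countability serves only measurability, so one may think of rational matrices. If the kernels are continuous in $M$ in the supremum norm, the bounds extend to the closure of $\mathcal M$.

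Let $\Pi$ be a number with the following property. For any $N^2$ points of $\mathcal Z$, the set $\mathcal M$ splits into at most $\Pi$ *cells* such that

$$g_M\le f_{M'}+N^{-2}\quad\text{on every pair of these points}\tag{4}$$

whenever $M$ and $M'$ lie in the same cell, including when $M=M'$. The *complexity* of the family is

$$K=\log(N\Pi/\delta).$$

For indicator kernels $f_M=g_M$ of VC dimension $V\ge1$, Sauer's lemma gives $\Pi\le(N^4+1)^V$. Hence $K=\mathcal O(V\log N+\log(1/\delta))$.

### 3.2 Generalization bound at the scale of all pairs

**Theorem 1** *Take any distribution $P$ and any family, and let $\mathcal Q=\{Q:H^2(Q,P)\le24K/N\}$. With probability at least $1-\delta$, for all $M\in\mathcal M$ and all $\lambda\in(0,1]$,*

$$\inf_{Q\in\mathcal Q}Q^2\big(g_M-\lambda g_M^2\big)\le U_Nf_M+\frac{17K}{\lambda N^2}.\tag{5}$$

**Remark 1** With $\{P\}$ in place of $\mathcal Q$, Eq. 5 is what Bernstein's inequality and a union bound give for $N^2$ independent pairs. It is essential that $Q$ reweights single examples, so that the two members of a test pair remain independent. When $17K\le N^2$, the choice $\lambda=\sqrt{17K}/N$ gives

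$$\inf_{Q\in\mathcal Q}Q^2g_M\le U_Nf_M+\frac{2\sqrt{17K}}{N},$$

in place of the usual gap $\sqrt{K/N}$.

For a non-negative kernel, reweighting amounts to setting a few examples aside. Define the *trimmed risk*

$$T_\alpha(g)=\inf_{B\subseteq\mathcal Z:\ P(B)\le\alpha}\ \iint_{B^c\times B^c}g\,dP\,dP .$$

**Corollary 1** *Suppose $g_M\ge0$. On the event of Theorem 1, for all $M$ and all $\eta\in(0,1)$,*

$$(1-\eta)^5\,T_{24K/(\eta^2N)}(g_M)\le U_Nf_M+\frac{17K}{\eta N^2}.$$

*In particular,*

$$T_{96K/N}(g_M)\le32\,U_Nf_M+\frac{1088K}{N^2}.\tag{6}$$

**Remark 2** Classical bounds allow a metric that fits the training pairs to err on a fraction $K/N$ of all pairs. Equation 6 shows that these errors cannot be spread out. Apart from a set of pairs of probability $\mathcal O(K/N^2)$, they all involve a set of examples of mass $\mathcal O(K/N)$.

Next consider the excess risk of $\hat M$. Put $F_Q(M)=Q^2\ell_M+\Omega(M)$.

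**Corollary 2** *Let $\hat M$ minimize $\hat F$ over a compact convex set of symmetric matrices with $\|M\|_F\le R$. On this set, let $\ell_M(\mathbf z,\mathbf z')\in[0,1]$ be convex and $G$-Lipschitz in $M$. Let $\Omega$ be continuous and $\mu$-strongly convex, with $0<\mu\le2G^2$. Put $K=d(d+1)\log(1+8GRN^2)+\log(N/\delta)$. With probability at least $1-\delta$, some convex combination $\bar F$ of the objectives $F_Q$, $Q\in\mathcal Q$, satisfies*

$$\bar F(\hat M)-\min_M\bar F(M)\le\frac{35\,G^2K}{\mu N^2}.$$

**Remark 3** For a reweighted objective, the rate $1/N^2$ thus holds for non-smooth losses, for all $N$ and for any value of $\epsilon(M^*)$. Slower convergence for $F$ itself is caused by the movement of the minimizer under reweighting. Unlike the bound of Ye et al. (2019), this corollary depends on $d$. A dimension-free instance of Theorem 1 appears in Sect. 4.

Call $g$ *degenerate* if $\int g(\mathbf z,\cdot)\,dP=0$ for every $\mathbf z$. Let $\|g\|_2^2=P^2g^2$ and $\|g\|_{2,\infty}^2=\sup_{\mathbf z}\int g(\mathbf z,\cdot)^2dP$. Let $\|g\|_{\rm op}$ be the norm of $g$ as an integral operator on $L^2(P)$.

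**Corollary 3** *If all $f_M=g_M$ are degenerate, then with probability at least $1-2\delta$, every $g=g_M$ satisfies*

$$|U_Ng|\le C\left(\|g\|_2\frac{\sqrt K}N+\|g\|_{\rm op}\frac KN+\|g\|_{2,\infty}\Big(\frac KN\Big)^{3/2}+\Big(\frac KN\Big)^2\right).$$

**Remark 4** This is the inequality of Giné et al. (2000), now uniform over an infinite class, with each kernel keeping its own norms. The uniform bounds of Arcones and Giné (1993) and Major (2006) do not involve the operator norm, which can be far smaller than $\|g\|_2$.

## 4 Applications of the analysis to distance metric learning

A metric declares a pair similar when $\mathrm{Dis}_M^2\le\gamma$. Let $\mathrm{err}_M$ be the indicator that this decision differs from $q$. Taking $f_M=g_M=\mathrm{err}_M$ over all metrics gives $K=\mathcal O(d^2\log N+\log(1/\delta))$, because the decision is a halfspace in $(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^\top$.

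The dimension disappears under the usual norm bounds $\|M\|_F\le R$ and $\|\mathbf x-\mathbf x'\|^2\le A$. Suppose $\ell\ge0$ and $\ell_0=\inf_{u\le1/2}\ell(u)>0$, as holds for the hinge, squared hinge, logistic and square losses. Take $g_M=\mathrm{err}_M$ and $f_M=\ell_M/\ell_0$.

By Theorem 4 of Zhang (2002), linear functionals of norm at most $R$, evaluated on $n$ vectors of norm at most $A$, have an $\ell_\infty$ cover of radius $1/4$ and logarithmic size $\mathcal O(R^2A^2\log(n(2+RA)))$. Two metrics in one cell of this cover have squared distances within $1/2$ of each other, so Eq. 4 holds. Equation 6 becomes

$$T_{96K/N}(\mathrm{err}_M)\le\frac{32\,\epsilon_N(M)}{\ell_0}+\frac{1088K}{N^2},\qquad K=\mathcal O\Big((1+R^2A^2)\log(N+RA)+\log\frac1\delta\Big).$$

We now turn to statements without trimming. The first concerns any similarity that depends on $\mathbf x-\mathbf x'$, such as a thresholded norm or a network applied to the difference.

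**Theorem 2** *Let $\mathbf x$ be Gaussian, with any dimension, mean and covariance. Let $q$ and all members of a countable class $\mathcal H$ be even $\pm1$-valued functions of $\mathbf x-\mathbf x'$. Let $K$ be the complexity of the kernels $\mathrm{err}_h=\mathbb I[h\ne q]$. With probability at least $1-\delta$, for all $h\in\mathcal H$,*

$$P^2\mathrm{err}_h\le C\sqrt{\log N}\left(U_N\mathrm{err}_h+\frac{K^2}{N^2}\right).\tag{7}$$

*Suppose further that $q\in\mathcal H$ and that, given the instances, the labels of the unordered training pairs are flipped independently with probabilities at most $(1-\beta)/2$, where $\beta>0$. With probability at least $1-2\delta$, every minimizer $\hat h$ of the number of training mistakes satisfies*

$$P^2\mathrm{err}_{\hat h}\le C\sqrt{\log N}\ \frac{K^2+K/\beta^2}{N^2}.$$

**Remark 5** Up to logarithms, the classical rate $V/N$ is squared for every class of VC dimension $V$. No margin or curvature is assumed.

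The second application is clustering, the task that motivated Xing et al. (2003). Let $q$ indicate equality of classes. The number of classes is arbitrary, so test classes may be absent from training. We must partition $m$ fresh unlabeled instances. The loss $\mathrm{mis}_m$ is the smallest fraction of instances whose removal makes our partition equal to the true one.

Given $M$, we use the standard greedy algorithm for cluster vertex deletion. Join the pairs declared similar. While the graph has an induced path on three vertices, remove those three vertices. Output the remaining components, which are cliques, and make the removed vertices singletons.

Call $P$ *separable* if $P^2\mathrm{err}_M=0$ for some PSD matrix $M$. A *pairwise learner* is any procedure that sees the training instances, their pairwise side information and the test instances.

**Theorem 3**

*(a) Let $g_M=\mathrm{err}_M$. On the event of Theorem 1, for all $M$ and $m$, the expectation over the test sample satisfies*

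$$\mathbb E\,\mathrm{mis}_m\le C\left(\frac KN+m\Big(U_Nf_M+\frac K{N^2}\Big)\right).\tag{8}$$

*(b) For $d\ge2$ and $m\ge N$, the minimax expected loss of pairwise learners over separable distributions lies between*

$$\frac1{90}\min\left\{1,\binom d2\frac m{N^2}\right\}\qquad\text{and}\qquad\min\left\{1,\frac{Cd^2m\log N}{N^2}\right\}.$$

**Remark 6** For $m\ge d^2/\varepsilon$ and small $\varepsilon$, the sample complexity is therefore $\tilde\Theta(d\sqrt{m/\varepsilon})$. A bound of order $K/N$ on the pairwise risk gives only $mK/N$ in Eq. 8, which is vacuous when $m\ge N$. Section 7 shows that a learner restricted to disjoint pairs does need $\Omega(d^2m/\varepsilon)$ examples.

## 5 Analysis on the ranking problem

Now let $y$ be real, and let a vector $\mathbf w$ order the instances by $\mathbf w^\top\mathbf x$. Its error kernel is

$$\mathrm{err}_{\mathbf w}(\mathbf z,\mathbf z')=\mathbb I\big[y\ne y',\ (y-y')\,\mathbf w^\top(\mathbf x-\mathbf x')\le0\big].$$

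With $f_{\mathbf w}=g_{\mathbf w}=\mathrm{err}_{\mathbf w}$, we have $K=\mathcal O(d\log N+\log(1/\delta))$. For an ordering of $m$ fresh instances, let $\mathrm{mis}_m$ be the smallest fraction whose removal leaves the labels sorted.

**Theorem 4**

*(a) For every distribution, on the event of Theorem 1, the ordering given by any $\mathbf w$ satisfies Eq. 8.*

*(b) For $d\ge2$ and $m\ge N$, the minimax expected loss of pairwise learners over distributions that some $\mathbf w$ ranks without error lies between $\frac1{90}\min\{1,(d-1)m/N^2\}$ and $\min\{1,Cdm\log N/N^2\}$.*

*(c) Let $\mathbf x$ be a non-degenerate Gaussian, and let $y$ be a strictly increasing function of $\mathbf w^{*\top}\mathbf x$, with $\mathbf w^*\ne0$. If $N\ge CK$, then with probability at least $1-\delta$, for all $\mathbf w$,*

$$P^2\mathrm{err}_{\mathbf w}\le C\left(U_N\mathrm{err}_{\mathbf w}+\frac K{N^2}\right).$$

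**Remark 7** In case (c), every linear score that sorts the training sample has ranking risk $\mathcal O(d\log N/N^2)$. This is the VC bound for $N^2$ independent comparisons.

## 6 Proof of the theorems

Two usual steps fail at the scale $N^{-2}$. Reduction to disjoint blocks discards most pairs, so we replace it with an entropy argument. Symmetrization by an independent ghost sample introduces that sample's own larger fluctuations, so we draw two samples from a common pool instead.

**Proof of Theorem 1** We use two lemmas. The first treats a single kernel.

**Lemma 1** *Let $|g|\le1$, $\lambda\in(0,1]$ and $t\ge\log N$. For $N$ i.i.d. examples from any distribution $P$, with probability at least $1-e^{-t}$,*

$$U_Ng\ge\inf_{Q:\ \mathrm{KL}(Q\|P)\le6t/N}Q^2(g-\lambda g^2)-\frac{8t}{\lambda N^2}.$$

The second passes from one kernel to a family. Call $\tilde P$ a *contamination* of $P$ if $\tilde P=(1-1/N)P+P'/N$ for some distribution $P'$.

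**Lemma 2** *Let $\tau:\mathcal M\to\mathbb R$. Suppose that $\tilde P^N\{U_Ng_M<\tau(M)\}\le\kappa$ for every $M$ and every contamination $\tilde P$. Then*

$$P^N\{\exists M:\ U_Nf_M<\tau(M)-N^{-2}\}\le\sqrt{8\Pi\kappa}.$$

A contamination satisfies $H^2(\tilde P,P)\le2-2\sqrt{1-1/N}\le2/N$. If $\mathrm{KL}(Q\|\tilde P)\le12K/N$, the triangle inequality and $K\ge1$ give

$$H^2(Q,P)\le(\sqrt{12}+\sqrt2)^2K/N\le24K/N,$$

so $Q\in\mathcal Q$. Define

$$\tau_\lambda(M)=\inf_{Q\in\mathcal Q}Q^2(g_M-\lambda g_M^2)-\frac{16K}{\lambda N^2},\qquad\tau(M)=\sup_{0<\lambda\le1}\tau_\lambda(M).$$

Lemma 1, applied to $\tilde P$ with $t=2K$, gives $\tilde P^N\{U_Ng_M<\tau_\lambda(M)\}\le e^{-2K}$. These events are nested, so the same bound holds for $\tau(M)$. By Lemma 2, with probability at least $1-\sqrt{8\Pi}\,e^{-K}\ge1-\delta$, we have $\tau(M)\le U_Nf_M+N^{-2}$ for all $M$. This implies Eq. 5. □

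**Proof of Lemma 1** Let $\phi$ be the infimum in the statement, and let $E=\{U_Ng<\phi-8t/(\lambda N^2)\}$. Suppose that $P^N(E)>e^{-t}$. The conditional law $\nu=P^N(\cdot\mid E)$ is exchangeable, and $\mathrm{KL}(\nu\|P^N)<t$.

Under $\nu$, condition on $\mathbf z_1,\dots,\mathbf z_k$. Let $Q_k$ be the conditional law of $\mathbf z_{k+1}$, and let $\Gamma_k$ be that of $(\mathbf z_{k+1},\mathbf z_{k+2})$. By exchangeability, both marginals of $\Gamma_k$ equal $Q_k$. Put $a_k=\mathbb E_\nu\mathrm{KL}(Q_k\|P)$.

*Step 1: for some $k$, the pair is almost independent.* The chain rule gives

$$\sum_{k=0}^{N-1}a_k<t,\qquad\mathbb E_\nu\mathrm{KL}(\Gamma_k\|P^2)=a_k+a_{k+1}.$$

Since $\mathrm{KL}(\Gamma_k\|P^2)=\mathrm{KL}(\Gamma_k\|Q_k^2)+2\,\mathrm{KL}(Q_k\|P)$, it follows that

$$\mathbb E_\nu\mathrm{KL}(\Gamma_k\|Q_k^2)=a_{k+1}-a_k .$$

Thus $a_k$ is non-decreasing. For $n=\lfloor N/2\rfloor$ this yields $a_n\le t/(N-n)$. The first $n$ increments sum to at most $a_n$, so some $k<n$ satisfies

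$$\mathbb E_\nu\mathrm{KL}(\Gamma_k\|Q_k^2)\le\frac t{n(N-n)}\le\frac{5t}{N^2}.\tag{9}$$

Fix this $k$.

*Step 2: $Q_k$ is close to $P$ with high probability.* Let $p=P^N(E\mid\mathbf z_1,\dots,\mathbf z_k)$. Under $\nu$, the conditional law of the last $N-k$ examples has divergence $\log(1/p)$ from $P^{N-k}$, and each of its marginals is $Q_k$. Divergence from a product measure is at least the sum of the marginal divergences. Therefore

$$(N-k)\,\mathrm{KL}(Q_k\|P)\le\log(1/p).$$

Moreover,

$$\nu\{p<e^{-3t}\}=\frac{\mathbb E_{P^N}\big[p\,\mathbb I[p<e^{-3t}]\big]}{P^N(E)}\le e^{-2t}\le N^{-2}.$$

Since $N-k\ge N/2$, we have $\mathrm{KL}(Q_k\|P)\le6t/N$ with $\nu$-probability at least $1-N^{-2}$. On that event $Q_k^2(g-\lambda g^2)\ge\phi$. In every case it is at least $-2\ge\phi-3$. Hence

$$\mathbb E_\nu Q_k^2(g-\lambda g^2)\ge\phi-3N^{-2}.\tag{10}$$

*Step 3: change of measure for one pair.* The variational formula for relative entropy, together with $e^{-u}\le1-u+u^2$ for $|u|\le1$, gives

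$$-\lambda\int g\,d\Gamma_k\le\log Q_k^2e^{-\lambda g}+\mathrm{KL}(\Gamma_k\|Q_k^2)\le-\lambda Q_k^2(g-\lambda g^2)+\mathrm{KL}(\Gamma_k\|Q_k^2).$$

By exchangeability, $\mathbb E_\nu U_Ng=\mathbb E_\nu\int g\,d\Gamma_k$. Equations 9 and 10 and $t\ge1$ now give

$$\mathbb E_\nu U_Ng\ge\phi-\frac3{N^2}-\frac{5t}{\lambda N^2}\ge\phi-\frac{8t}{\lambda N^2}.$$

This contradicts $\nu(E)=1$. □

**Proof of Lemma 2** Let $E\subseteq\mathcal Z^N$ be the event in the conclusion, and let $p=P^N(E)$. For a sample in $E$, call the first violating index $M$ its *witness*.

Draw a pool $\zeta=(\zeta_1,\dots,\zeta_{N^2})$ i.i.d. from $P$. Independently, draw two independent uniform sequences $I,I'\in\{1,\dots,N^2\}^N$. Call $I$ *bad* if its entries are distinct and the sample $\zeta_I$ lies in $E$. The entries are distinct with probability at least $1/2$, and in that case $\zeta_I\sim P^N$. So $I$ is bad with probability at least $p/2$.

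Let $W$ be the event that $I$ and $I'$ are both bad and that the witness $M$ of $\zeta_I$ satisfies $U_Ng_M<\tau(M)$ on the other sample $\zeta_{I'}$. We bound $\Pr(W)$ from both sides.

*Lower bound.* Fix $\zeta$ and its cells. Let $p_j$ be the conditional probability that $I$ is bad with witness in cell $j$. Both sequences are bad, with witnesses $M,M'$ in a common cell, with conditional probability

$$\sum_jp_j^2\ge\frac1\Pi\Big(\sum_jp_j\Big)^2 .$$

By symmetry, $\tau(M')\le\tau(M)$ on at least half of this event. In that case Eq. 4 gives, on the sample $\zeta_{I'}$,

$$U_Ng_M\le U_Nf_{M'}+N^{-2}<\tau(M')\le\tau(M),$$

so $W$ occurs. Thus $\Pr(W\mid\zeta)\ge\Pr(I\text{ bad}\mid\zeta)^2/(2\Pi)$. Jensen's inequality yields $\Pr(W)\ge p^2/(8\Pi)$.

*Upper bound.* Condition on a bad $I$ and on $\zeta_I$. This fixes $M$, and the other pool entries remain i.i.d. from $P$. Modify $\zeta_{I'}$ as follows: whenever $I'$ repeats an index outside $I$, replace the repeated entry by a fresh draw from $P$.

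Each entry of $I'$ falls in $I$ with probability $1/N$. The modified sample is therefore i.i.d. from $(1-1/N)P+P'/N$, where $P'$ is the empirical distribution of $\zeta_I$. On $W$ it equals $\zeta_{I'}$, because $I'$ has distinct entries. Hence $\Pr(W)\le\kappa$.

The two bounds give $p^2\le8\Pi\kappa$. □

**Proof of Corollary 1** For $Q\in\mathcal Q$, let $u$ be the density of its absolutely continuous part with respect to $P$. Put $B=\{u<(1-\eta)^2\}$. Then $\eta^2P(B)\le H^2(Q,P)\le24K/N$, and

$$Q^2(g_M-\eta g_M^2)\ge(1-\eta)Q^2g_M\ge(1-\eta)^5\iint_{B^c\times B^c}g_M\,dP\,dP .$$

Apply Eq. 5 with $\lambda=\eta$. Equation 6 is the case $\eta=1/2$. □

**Proof of Corollary 2** Use the family $f=g=\ell_{M'}-\ell_M$, indexed by pairs of matrices. A net of radius $1/(4GN^2)$ gives $\Pi\le(1+8GRN^2)^{d(d+1)}$. Take $M'=\hat M$ and $\lambda=\mu/(2G^2)$. Then $\lambda g^2\le\frac\mu2\|\hat M-M\|_F^2$, so for every $M$,

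$$\inf_{Q\in\mathcal Q}\big[F_Q(\hat M)-F_Q(M)\big]\le\hat F(\hat M)-\hat F(M)+\frac\mu2\|\hat M-M\|_F^2+\frac{34G^2K}{\mu N^2}\le\frac{34G^2K}{\mu N^2}.$$

The last step uses strong convexity of $\hat F$. The quantity $\bar F(\hat M)-\bar F(M)$ is linear in the convex combination $\bar F$. It is concave and continuous in $M$, which ranges over a compact convex set. The minimax theorem (Fan 1953) therefore allows us to exchange $\max_M$ and $\inf_{\bar F}$, and the claim follows. □

**Proof of Corollary 3** Let $r=24K/N$ and $Q\in\mathcal Q$. Expanding $dQ=(\sqrt{dP}+(\sqrt{dQ}-\sqrt{dP}))^2$ gives

$$Q-P=uP+\rho,\qquad Q\le2P+2\rho,$$

where $\|u\|_{L^2(P)}\le2\sqrt r$ and $\rho=(\sqrt{dQ}-\sqrt{dP})^2$ has mass at most $r$. Degeneracy gives $Q^2g=(Q-P)^2g$. Hence

$$|Q^2g|\le4r\|g\|_{\rm op}+4r^{3/2}\|g\|_{2,\infty}+r^2,\qquad Q^2g^2\le v:=4\big(\|g\|_2^2+2r\|g\|_{2,\infty}^2+r^2\big).$$

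Apply Theorem 1 to the families $g_M$ and $-g_M$, with $\lambda=\sqrt{17K/v}/N\le1$. Then $|U_Ng|\le\sup_{Q\in\mathcal Q}|Q^2g|+2\sqrt{17Kv}/N$, which implies the claim. □

**Proof of Theorem 2** Let $p=P^2\mathrm{err}_h$ and $\alpha=96K/N$. We may assume $p\ge N^{-2}$ and $\alpha<1$. By Eq. 6, it suffices to prove

$$p\le C\sqrt{\log N}\,\big(T_\alpha(\mathrm{err}_h)+\alpha^2\big).\tag{11}$$

Let $\bar\Phi$ and $\varphi$ be the standard normal tail and density. Suppose first that $p\ge\bar\Phi(2)$. Then $p\le T_\alpha+2\alpha\le T_\alpha+p/2+2\alpha^2/p$, which gives Eq. 11. Otherwise write $p=\bar\Phi(b)$ and $\alpha=\bar\Phi(a)$, where $2<b\le2\sqrt{\log N}$.

*Case $\sqrt2a<b+2/b$.* For $u\ge1$ we have $\varphi(u)/(2u)\le\bar\Phi(u)\le\varphi(u)/u$. So

$$\alpha\ge\bar\Phi\big((b+2/b)/\sqrt2\big)\ge c\,e^{-b^2/4}/b,$$

and therefore $p\le Cb\alpha^2$.

*Case $\sqrt2a\ge b+2/b$.* Express the instances as affine images of independent standard Gaussian vectors $\xi,\xi'$. The error event is $\{\omega\in S\}$ for a symmetric set $S$, where $\omega=(\xi-\xi')/\sqrt2$. The vectors $\xi$ and $\omega$ are standard Gaussian with correlation $1/\sqrt2$.

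Borell's (1985) inequality states that, for such positively correlated vectors and sets of given measures, $\Pr(\xi\in B,\omega\in S)$ is largest for parallel halfspaces. So for any $B$ of measure at most $\alpha$, and a standard normal scalar $Z$,

$$\Pr(\xi\in B,\omega\in S)\le p\,\mathbb E\big[\bar\Phi(\sqrt2a-Z)\mid Z>b\big].$$

The function $\bar\Phi$ is $0.4$-Lipschitz, and $\bar\Phi(u)\le1/2-0.34u$ on $[0,1]$. Also $\mathbb E[Z-b\mid Z>b]\le1/b$. The last expectation is thus at most

$$\bar\Phi(2/b)+0.4/b\le1/2-0.28/b.$$

By symmetry of $S$, the same bound holds with $\xi'$ in place of $\xi$. Hence the errors that avoid $B$ have probability at least $0.56\,p/b$, and $p\le2b\,T_\alpha(\mathrm{err}_h)$. This proves Eq. 11, and with it Eq. 7.

For noisy labels, condition on the instances. By Hoeffding's inequality, a hypothesis that differs from $q$ on $n$ training pairs makes no more mistakes than $q$ with probability at most $e^{-n\beta^2/2}$. There are at most $\Pi$ patterns on the training pairs. So with probability at least $1-\delta$, every minimizer has $n\le2K/\beta^2$. Substitute this into Eq. 7. □

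**Proof of the upper bounds in Theorems 3 and 4** Join two test examples when the error kernel equals one on them. For any $B\subseteq\mathcal Z$, this error graph has a vertex cover made of the test examples in $B$ and one endpoint of each remaining edge. A minimum vertex cover $D$ therefore satisfies

$$\mathbb E|D|/m\le\alpha+\tfrac{m-1}2\,T_\alpha(\mathrm{err}).$$

In ranking, removing $D$ leaves a sorted list, so $\mathrm{mis}_m\le|D|/m$.

In clustering, equality of classes is transitive. Each removed triple thus contains an erroneous pair and meets $D$. The triples are disjoint, so their union with $D$ has at most $3|D|$ elements. On all other instances the output is correct, and $\mathrm{mis}_m\le3|D|/m$. Equation 6 now proves both parts (a).

For the upper bounds in parts (b), take $\delta=1/N$ and any rational hypothesis without training errors. One exists almost surely. For ranking, the training constraints are strict. For a metric, shrink a separating matrix slightly and add a smaller multiple of the identity, which makes the constraints strict and the matrix positive definite. In either case, pass to a nearby rational hypothesis. Finally, $1/N\le m/N^2$.

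For Theorem 4(c), make $\mathbf x$ standard Gaussian by an affine change of variables. If $\mathbf w$ is a multiple of $\mathbf w^*$, the error kernel is almost surely constant and there is nothing to prove. Otherwise let $\theta$ be their angle, and let $\bar{\mathbf x}$ be the projection of $\mathbf x$ on their plane. A pair is misranked when $\bar{\mathbf x}'-\bar{\mathbf x}$ lies in a double wedge of opening $\theta$. Hence $P^2\mathrm{err}_{\mathbf w}=\theta/\pi$.

In polar coordinates around $\bar{\mathbf x}$, the conditional error probability given $\mathbf x$ is at most

$$\theta\sup_{\|\mathbf u\|=1}\frac1{\sqrt{2\pi}}\int_{\mathbb R}|s|\,\varphi(s+\mathbf u^\top\bar{\mathbf x})\,ds\le\frac{\theta(1+\|\bar{\mathbf x}\|)}{\sqrt{2\pi}}.$$

This function has $L^2(P)$ norm at most $\theta$. By Cauchy–Schwarz, $T_\alpha(\mathrm{err}_{\mathbf w})\ge\theta/\pi-2\theta\sqrt\alpha$. The right side is at least $\theta/(2\pi)$ once $\alpha=96K/N\le1/(16\pi^2)$. Apply Eq. 6. □

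## 7 Synthetic examples

This section tests the bounds on distributions that can be analyzed exactly. The first construction completes the proofs of Theorems 3 and 4. Below, $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors.

**The remainder $K/N^2$ is necessary for every learner.** There are $V$ *types*. Type $j$ has a vector $\mathbf v_j$ and an independent uniform sign $\sigma_j$. A *site* of type $j$ consists of two instances, $\mathbf c$ and $\mathbf c+\mathbf v_j$. Put

$$V'=\min\{V,m\},\qquad k=\min\{\lfloor2m^2/N^2\rfloor,\lfloor m/V'\rfloor\}\ge1.$$

Use $k$ sites for each of $V'$ types. Give every instance mass $1/(2m)$, and put any remaining mass on one extra instance. The side information is defined as follows.

- *Clustering.* The $V=\binom d2$ types are the pairs $a<b$, with $\mathbf v_{ab}=(\mathbf e_a+\mathbf e_b)/\sqrt2$. Let $M_\sigma$ have diagonal entries $\gamma$ and off-diagonal entries $\gamma\sigma_{ab}/d$. Its eigenvalues are at least $\gamma/d$, and $\mathbf v_{ab}^\top M_\sigma\mathbf v_{ab}=\gamma(1+\sigma_{ab}/d)$. Place the sites and the extra instance far apart. Let a site form one class if its sign is $-1$, and two classes otherwise. Then $M_\sigma$ separates the distribution.
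- *Ranking.* Let $V=d-1$ and $\mathbf v_j=\mathbf e_j$. The $u$-th site has $\mathbf c=3u\,\mathbf e_d$, and the extra instance is the origin. Let $y=(\sigma,1)^\top\mathbf x$.

In both cases the law of the instances does not depend on $\sigma$. The side information involves $\sigma_j$ only if both instances of some site of type $j$ occur in training. This has probability at most $kN^2/(4m^2)\le1/2$.

Independently, each of the two instances of a given site occurs exactly once in the test sample with probability $\frac14(1-1/m)^{m-1}\ge1/(4e)$. If the sign is unrevealed, any learner gets this pair wrong with probability $1/2$. Wrong pairs from different sites are disjoint, and each forces a removal. Therefore

$$\mathbb E\,\mathrm{mis}_m\ge\frac{kV'}{16e\,m}\ge\frac1{32e}\min\left\{1,\frac{Vm}{N^2}\right\}.$$

Since $32e<90$, both lower bounds follow. □

With $n\le m^2/2$ independent labeled pairs, a sign is revealed with probability at most $2nk/(4m^2)$. The same bound then holds with $2n$ in place of $N^2$. Taking $n=\lfloor N/2\rfloor$ justifies Remark 6.

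**The exceptional mass $K/N$ is necessary.** Split the coordinates into two halves, and suppose $V=\lfloor d^2/4\rfloor\le N$. Give mass $1/(2N)$ to each $\mathbf v_{ab}$ with $a,b$ in different halves, and give the rest to the origin. Let each instance form its own class.

After seeing the sample, define $M$ with diagonal entries $\gamma$. Set $M_{ab}=\gamma/(2d)$ if $\mathbf v_{ab}$ was sampled, and set all other off-diagonal entries to $-\gamma/(2d)$. The eigenvalues of $M$ exceed $\gamma/2$, so two vectors $\mathbf v_{ab}$ with disjoint supports are declared dissimilar. Two that share one coordinate have squared distance $\gamma(1+1/(2d))$ and are also declared dissimilar. The origin is declared similar to exactly the unsampled vectors.

Thus $M$ has no training error. The expected number of sampled vectors is at most $V/2$. By Markov's inequality, the unsampled ones have mass at least $V/(8N)$ with probability at least $1/3$. The origin has mass at least $1/2$, so in that case

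$$T_{V/(16N)}(\mathrm{err}_M)\ge\frac V{16N}.$$

A mass of order $d^2/N$ must therefore be trimmed before the rate $1/N^2$ appears.

**Reweighting is present for every kernel.** Let $|g|\le1$ and $\chi^2(Q\|P)\le t/N$, and put $E=\{U_Ng\le Q^2g+N^{-2}\}$. Markov's inequality for $U_Ng+1$ gives $Q^N(E)\ge1/(3N^2)$. By Cauchy–Schwarz, $Q^N(E)^2\le e^tP^N(E)$. So the empirical risk falls to within $N^{-2}$ of the reweighted risk, or below it, with probability at least $e^{-t}/(9N^4)$.

**The square $K^2$ in Eq. 7 is necessary.** Let $\mathbf x$ be standard Gaussian, and let all pairs be similar. Suppose $\alpha=\log d/(2N)\le1/2$, and define $a$ by $2\bar\Phi(a)=\alpha$. Let $h_j$ declare a pair similar when its $j$-th coordinates differ by at most $2a$.

The $d$ hypotheses fit the sample independently, each with probability at least $(1-\alpha)^N\ge1/d$. So one of them fits with probability at least $1-1/e$. Its error is at least $\alpha^2/2=\log^2d/(8N^2)$, while $K=\log(Nd/\delta)$.

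Nor does Eq. 7 extend to all log-concave distributions. For exponential instances on the line, with all pairs similar, the rule $|x-x'|\le\log(2N)$ fits the sample with probability at least $1/2$ and has error $1/(2N)$.

## 8 Conclusion and discussion

The error of pairwise learning has two sources. One is the sampling of single examples, which acts as a reweighting of size $K/N$. The other is the noise of the pairs, which is as small as for $N^2$ independent observations. This separation holds for every distribution and every bounded loss. It gives nearly minimax rates for clustering and sorting, and it squares the realizable VC rate for Gaussian instances.

Two questions remain. First, the reweighting depends on the hypothesis, and the theorem does not identify it from data. It would be useful to know when a learner can recognize its exceptional examples and abstain on them. Second, the appendix extends Corollary 1 to constraints of any order, but we do not have such an extension of Theorem 1 for kernels of either sign.

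## Appendix

Here we treat triplets and higher-order constraints. Let $g_M:\mathcal Z^k\to[0,1]$ and $f_M$ be symmetric functions of $k\le N$ examples; any loss can be symmetrized. Let $U_N$ average over $k$-tuples of distinct indices. Define $\Pi$ and $K$ as before, with $k$-tuples and slack $N^{-k}$ in Eq. 4. The proof of Lemma 2 does not use the order of the kernel, so it applies with this slack.

**Theorem 5** *There is a constant $C_k$ such that the following holds with probability at least $1-\delta$. For each $M$ there are symmetric sets $B_j\subseteq\mathcal Z^j$, $1\le j<k$, with $P^j(B_j)\le C_kK/N^j$ and*

$$\mathbb E\big[g_M\,\mathbb I[\text{no subtuple lies in any }B_j]\big]\le C_k\Big(U_Nf_M+\frac K{N^k}\Big).$$

**Proof** Fix $g=g_M$. Put $\Lambda=(N/4)P$ and $L=24\cdot2^kk!\,K$. Let $s$ be the infimum of the $\Lambda^k$-integral of $g$ over tuples avoiding the $B_j$, taken over symmetric sets with $\Lambda^j(B_j)\le2L$. Assume first that $s\ge L$, and put $D=s/L\ge1$.

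For symmetric $h$ with $0\le h\le g$, let $h_j$ be the function of $j$ variables obtained by integrating the others against $\Lambda$. Maximize $h_0$ subject to $h_0\le s$ and $h_j\le D$ almost everywhere for $1\le j\le k$. A maximizer exists by weak compactness in $L^2(\Lambda^k)$.

We claim that $h_0=s$. The sets $B_j=\{h_j>D/2\}$, $j<k$, satisfy $\Lambda^j(B_j)\le2L$. If $h_0<s$, then $h=g$ almost everywhere on the tuples avoiding them, since otherwise a small multiple of $g-h$ could be added there. But then $h_0\ge s$, a contradiction.

We now follow the lower-tail argument of Janson (1990). Let $W$ be the sum of $h$ over ordered tuples of distinct points of a Poisson process with intensity $\Lambda$. Adding a tuple $\mathbf z$ of $k$ points increases $W$ by an amount $Y_{\mathbf z}$. The bounds on $h_j$ give $\mathbb EY_{\mathbf z}\le\Delta:=2^kk!\,D$ for almost every $\mathbf z$.

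Both $W$ and $Y_{\mathbf z}$ are increasing functions of the process. We use the Mecke formula and the Harris inequality, which says that decreasing functions of a Poisson process are positively correlated (Last and Penrose 2017). For $u\ge0$ they give

$$\mathbb E[We^{-uW}]=\int h(\mathbf z)\,\mathbb E\,e^{-u(W+Y_{\mathbf z})}\,d\Lambda^k(\mathbf z)\ge s(1-u\Delta)\,\mathbb E\,e^{-uW}.$$

Integrating in $u$ yields $\log\mathbb Ee^{-uW}\le-us+u^2s\Delta/2$. With $u=1/(2\Delta)$,

$$\Pr(W\le s/2)\le e^{-s/(8\Delta)}=e^{-3K}.$$

Let $\tilde P$ be a contamination. Take the first $N'$ terms of an i.i.d. sequence from $\tilde P$, where $N'$ is an independent Poisson variable of mean $N/2$. Since $(N/2)\tilde P\ge\Lambda$, these points can be thinned to the process above. The event $N'\le N$ has probability at least $1/2$, and on it $W\le N^kU_Ng$. By independence,

$$\tilde P^N\Big\{U_Ng<\frac{s-L}{2N^k}\Big\}\le2e^{-3K}.$$

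This also holds trivially when $s<L$. By Lemma 2, with probability at least $1-\sqrt{16\Pi e^{-3K}}\ge1-\delta$, every $M$ satisfies $s\le2N^kU_Nf_M+L+2$. Choose sets within $L$ of the infimum $s$, and rescale from $\Lambda$ to $P$. □
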